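# Reconstruction of Shuffled Histograms from a Count as the Noise Grows

Claude

*Autonomous unpublished manuscript*

## A rounding law and the sharp family–pair constant $1+\sqrt2$

**Abstract.** Each of $n$ users sends a bit through a noisy channel, the messages are shuffled, and an analyst keeps only the number of messages that indicate a one. Shvets computed the Le Cam deficiency of this reduction for a fixed number of compositions and a fixed noise level $\lambda$. We ask what is lost when the composition is unknown and the noise grows, and find the exact leading term for every $1\ll\lambda\ll n$, allowing noise in both directions. The loss has order $n^{-1/2}$, with a coefficient independent of $\lambda$, until $\lambda$ reaches $\sqrt n$. Beyond that it has order $\lambda/n$. One Gaussian expectation, involving the variance of randomised rounding, describes both regimes and the crossover. An explicit kernel attains it, and interval estimation with an option to abstain gives the matching lower bound. We also determine the largest pairwise loss and the loss of kernels that leave the count unchanged. The ratio of the family loss to the largest pairwise loss is asymptotically between $2$ and $1+\sqrt2$, and both constants are sharp. For Shvets's channel it exceeds two throughout the crossover.

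## 1. Introduction

**The question.** Let $P_k$ be the law of a shuffled histogram when $k$ of the $n$ users hold a one, and let $Q_k$ be the law of a retained count. For a set $J$ of compositions put
$$\Delta_n=\min_K\max_{k\in J}d_{\rm TV}(KQ_k,P_k),$$
where $K$ ranges over Markov kernels. This is the most that keeping only the count can cost in a Bayesian decision problem with payoffs in $[0,1]$ [4].

Shvets [1, Theorem 6.2] shows that $\sqrt n\,\Delta_n$ converges when $J$ has fixed size and each user misreports with probability at most $\lambda/n$, for fixed $\lambda$. An analyst, however, rarely knows the composition to within a bounded error, and a mechanism hides its users well only when $\lambda$ is large. How does the loss depend on the noise level when $J$ is a wide range, and which kernel attains it?

**Why the lattice matters.** The discarded labels carry a fraction of order $\lambda/n$ of the Fisher information, so a Gaussian approximation predicts a loss of that order. The prediction fails for $\lambda\ll\sqrt n$.

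Informally, the labels shift the conditional mean of the count by a Gaussian amount $t$, with standard deviation $\sigma\asymp\lambda/\sqrt n$. They also change its conditional variance by $s-\sigma^2$, where $s$ is another Gaussian variable. A kernel that invents the labels must move the count by an integer of mean $t$, and this adds variance at least $\psi(t)=\{t\}(1-\{t\})$. The excess variance is
$$c=\sigma^2+\psi(t)-s .$$
A negative excess can be repaired by adding noise, but a positive one cannot. We prove that a wide family pays for $\mathbb E c_+$, whereas a pair of compositions pays only for $\frac12\mathbb Ec$.

**Results.** Theorem 2.1 gives the family, pairwise and count-preserving losses, and Corollary 2.2 separates the three noise regimes. Proposition 3.3 reduces the histogram to the count and two Gaussian coordinates. Section 4 constructs the optimal kernel and an extremal decision problem. Section 5 treats pairs and count-preserving kernels. Theorem 6.1 proves the sharp family–pair comparison. Corollary 6.3 shows that the factor-two bound, which [1] leaves open for its own channel, cannot extend to two-sided noise even at fixed $\lambda$. Section 7 discusses earlier work and the limits of the results.

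**Conventions.** We write $\|\cdot\|$ for the total mass norm of a signed measure, so $d_{\rm TV}(P,Q)=\frac12\|P-Q\|$. Measures on $\mathbb Z\times\mathbb R^2$ are written as densities with respect to counting measure times the standard Gaussian law. The standard normal density is $\varphi$, the fractional part of $t$ is $\{t\}$, and $c_\pm=\max(\pm c,0)$. For sequences, $(S\nu)(j)=\nu(j-1)$ and $D=S-1$. An error term in an identity between measures refers to the norm. All estimates are uniform in $k\in J$.

## 2. The two-block channel and its losses

### 2.1 Model

Let $\mathcal A_0,\mathcal A_1$ be disjoint finite alphabets. On $\mathcal A_i$ fix a strictly positive law $p_i$ and any law $q_i$, and put $I_i=\chi^2(q_i\|p_i)$. Fix $a_0,a_1\ge0$ with $a_0I_0+a_1I_1>0$. Assume
$$\lambda=\lambda_n\to\infty,\qquad \alpha=\lambda/n\to0,$$
and put $\alpha_i=a_i\alpha$ and $\eta=1-\alpha_0-\alpha_1$. Users of types $0$ and $1$ send one message with laws
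$$W_0=\bigl((1-\alpha_1)p_0,\ \alpha_1q_1\bigr),\qquad W_1=\bigl(\alpha_0q_0,\ (1-\alpha_0)p_1\bigr).$$
The retained count $N$ is the number of messages in $\mathcal A_1$. The channel of [1, §6] is the case $|\mathcal A_1|=1$, $a_0=1$, $a_1=0$. When $a_0=a_1$, the count is the output of shuffled binary randomised response [15].

Under composition $k$, the numbers of stray messages in the two blocks are independent variables $B_0\sim{\rm Bin}(k,\alpha_0)$ and $B_1\sim{\rm Bin}(n-k,\alpha_1)$, and
$$N=k-B_0+B_1 .$$
Put $M_0=n-N$ and $M_1=N$. Given $(B_0,B_1)$, the block histograms are independent with laws ${\rm Mult}(M_i-B_i,p_i)*{\rm Mult}(B_i,q_i)$.

Fix $0<\theta_0<\theta_1<1$. Let $J=J_n\subset[\theta_0n,\theta_1n]$ be an integer interval with at least $\sqrt n$ elements. Besides $\Delta_n$ we study two losses:

- $\Delta_n^{\rm pair}$ is the largest loss of a two-element subset of $J$.
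- $\Delta_n^{\rm fp}$ is the loss on $J$ when $K$ must be fiber-preserving, that is, must output a histogram with the given count.

### 2.2 The three coefficients

Define the following functions of $k$:
$$\mu_0=\alpha_0k,\quad \mu_1=\alpha_1(n-k),\quad v=\mu_0+\mu_1,\quad h_0=\sqrt{\frac{I_0}{n-k}},\quad h_1=\sqrt{\frac{I_1}{k}} .$$
Put $\sigma_i=\mu_ih_i$, $\boldsymbol\sigma=(\sigma_0,\sigma_1)$ and $\sigma=|\boldsymbol\sigma|$. For $z\in\mathbb R^2$ let
$$t=\sigma_1z_1-\sigma_0z_0,\qquad s=\sigma_1z_1+\sigma_0z_0,\qquad c=\sigma^2+\psi(t)-s. \tag{2.1}$$
Expectations of these quantities are taken with $z$ standard Gaussian.

**Theorem 2.1 (Rounding law).** *As $n\to\infty$,*
$$\text{(a)}\ \ \Delta_n\sim\varphi(1)\max_{k\in J}\frac{\mathbb Ec_+}{v},\qquad 
\text{(b)}\ \ \Delta_n^{\rm pair}\sim\varphi(1)\max_{k\in J}\frac{\mathbb Ec}{2v},\qquad 
\text{(c)}\ \ \Delta_n^{\rm fp}\sim\max_{k\in J}\frac{\sigma}{\pi\sqrt v}.$$

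The function $\psi$ is even and $1$-Lipschitz, with $|t|-t^2\le\psi(t)\le|t|$. Hence
$$|c|\le\sigma^2+2\sigma|z|,\qquad \mathbb Ec\ge\max\{\sigma^2,2\varphi(0)\sigma\}. \tag{2.2}$$
Since $v\asymp\lambda$ and $\sigma\asymp\lambda/\sqrt n$, the expressions in (a) and (b) have order
$$\varepsilon:=n^{-1/2}+\alpha\asymp(\sigma+\sigma^2)/\lambda .$$
Errors $o(\varepsilon)$, such as $\alpha^{3/2}$ and $\sqrt{\alpha/n}$, are therefore negligible. The expression in (c) has order $\sqrt\alpha\gg\varepsilon$. Preserving the count thus costs a factor of order $\min\{\sqrt\lambda,\sqrt{n/\lambda}\}$, which is $n^{1/4}$ at $\lambda=\sqrt n$.

**Corollary 2.2 (Three regimes).** *Suppose $k/n\to\theta$ uniformly on $J$. Put*
$$\bar v=a_0\theta+a_1(1-\theta),\qquad \kappa_0=a_0\theta\sqrt{I_0/(1-\theta)},\qquad \kappa_1=a_1(1-\theta)\sqrt{I_1/\theta},$$
*and $\kappa=(\kappa_0,\kappa_1)$. Then*
$$\Delta_n\sim\frac{\varphi(1)}{\bar v}\times
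\begin{cases}
\varphi(0)(\kappa_0+\kappa_1+|\kappa|)\,n^{-1/2},&\lambda\ll\sqrt n,\\[1mm]
\xi^{-1}\,\mathbb Ec_+\big|_{\boldsymbol\sigma=\xi\kappa}\;n^{-1/2},&\lambda/\sqrt n\to\xi\in(0,\infty),\\[1mm]
|\kappa|^2\lambda/n,&\lambda\gg\sqrt n .
\end{cases}$$

*Proof.* We have $v\sim\bar v\lambda$ and $\boldsymbol\sigma\sim\kappa\lambda/\sqrt n$. For large $\sigma$, $c=\sigma^2+O(\sigma|z|)$. For small $\sigma$, $c=|t|-s+O(\sigma^2(1+|z|^2))$. The symmetry $z\mapsto-z$ gives
$$\mathbb E\bigl||t|-s\bigr|=\mathbb E\max\{|s|,|t|\}=\mathbb E(|\sigma_0z_0|+|\sigma_1z_1|)=2\varphi(0)(\sigma_0+\sigma_1). \tag{2.3}$$
Now use $2c_+=|c|+c$. ∎

## 3. Scores at growing noise

### 3.1 Lattice laws

A geometric variable with parameter $r$ has masses $(1-r)r^j$, $j\ge0$.

**Lemma 3.1 (Local limits).** *Let $\nu$ be the law of an integer constant plus a signed sum of independent Bernoulli and geometric variables with parameters $O(\alpha)$. Suppose it has mean $m$ and variance $V\asymp\lambda$. Then $\nu$ is log-concave, and its centred moment of any fixed order $r$ is $O(\lambda^{r/2})$. For each fixed $j\ge0$,*
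$$V^{(j+1)/2}D^j\nu\bigl(\lfloor m+y\sqrt V\rfloor\bigr)\longrightarrow(-1)^j\varphi^{(j)}(y)$$
*uniformly and in $L^1(dy)$. In particular $\|D^j\nu\|=O(\lambda^{-j/2})$ and $V\|D^2\nu\|\to4\varphi(1)$.*

*Proof.* Convolution preserves log-concavity, and Rosenthal's inequality bounds the moments. The characteristic function has modulus at most $e^{-\delta Vu^2}$ for $|u|\le\pi$, with an absolute $\delta>0$. The central limit theorem and Fourier inversion give uniform convergence.

For $j=0,1$ the norms also converge, since $\|D\nu\|=2\max\nu$. Scheffé's lemma then gives convergence in $L^1$. For $j\ge2$, split $\nu$ into $j$ convolution factors $\nu_l$ of comparable variance. The bound $|D^j\nu|\le|D\nu_1|*\dots*|D\nu_j|$ shows that no rescaled mass escapes to infinity. ∎

If $\nu$ is binomial with parameter $\alpha'=O(\alpha)$ and mean $\mu\asymp\lambda$, and $x(b)=b-\mu$, then
$$\|x\nu-\mu D\nu\|=O(\alpha\sqrt\lambda),\qquad \|(x^2-\mu)\nu-\mu^2D^2\nu\|=o(\lambda). \tag{3.1}$$
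The first bound follows from the identity $x\nu-\mu D\nu=-\frac{\alpha'}{1-\alpha'}S(x\nu)$. The second follows from Lemma 3.1 and $\varphi''(y)=(y^2-1)\varphi(y)$.

Let ${\rm rd}(t)$ be the random integer in $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ with mean $t$. Its variance is $\psi(t)$, and adding it to a lattice variable applies the operator
$$R_t=(1-\{t\})S^{\lfloor t\rfloor}+\{t\}S^{\lfloor t\rfloor+1}.$$
For every integer $u$, Newton's formula gives
$$\Bigl\|\Bigl(S^u-1-uD-\tbinom u2D^2\Bigr)\nu\Bigr\|\le|u|^3\|D^3\nu\|.$$
Suppose that, given $z$, an integer variable $U$ has mean $t$, and that $\mathbb E|U|^3=O(\sigma+\sigma^3)$. Since $(\sigma+\sigma^3)\lambda^{-3/2}=o(\varepsilon)$,
$$\mathbb E[S^U\mid z]\,Q_k=\Bigl(1+tD+\tfrac12\bigl(t^2-t+{\rm Var}(U\mid z)\bigr)D^2\Bigr)Q_k+o(\varepsilon). \tag{3.2}$$
This applies in particular to $U={\rm rd}(t)$.

### 3.2 One block

**Lemma 3.2 (Second-order coupling).** *Fix laws $p>0$ and $q$ on a finite set, with $I=\chi^2(q\|p)>0$. Let $M\asymp n$ and $0\le m=O(\lambda)$. Put $u=m/M$, $\bar p=(1-u)p+uq$ and $h=\sqrt{I/M}$. Let $L_b$ be the density of ${\rm Mult}(M-b,p)*{\rm Mult}(b,q)$ with respect to ${\rm Mult}(M,\bar p)$.*

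*There is a coupling of $Y\sim{\rm Mult}(M,\bar p)$ and a standard normal $Z$ such that, uniformly in $0\le b\le M$,*
$$\mathbb E\Bigl|L_b(Y)-1-xhZ-\tfrac12(x^2-m)h^2(Z^2-1)\Bigr|\le o(\varepsilon)\,\omega^3,$$
*where $x=b-m$ and $\omega=1+|x|/\sqrt\lambda$.*

*Proof.* Realise $Y$ by $M$ independent labels with law $\bar p$. Let $\chi_l$ be the value of $(q-p)/\bar p$ at the $l$th label. These variables are bounded and centred, with variance $\bar I=I+O(\alpha)$.

Let $\xi\in\mathbb R^M$ have $b$ entries equal to $1-u$ and the others equal to $-u$. The string with $b$ specified labels drawn from $q$ and the rest from $p$ has density $\prod_l(1+\xi_l\chi_l)$. Symmetrising gives
$$L_b=\sum_{j=0}^M\binom Mj^{-1}e_j(\xi)\,e_j(\chi),$$
where $e_j$ is the elementary symmetric polynomial. The terms are orthogonal, and $\mathbb Ee_j(\chi)^2=\binom Mj\bar I^j$. Also
$$\sum\xi_l=x,\qquad \sum\xi_l^2=m+O(|x|+\alpha\lambda),\qquad w:=x^2+\sum\xi_l^2=O(\lambda\omega^2).$$

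*Higher terms.* We may assume $w>0$. On the circle $|\zeta|=r=\sqrt{j/w}$,
$$\Bigl|\prod_l(1+\zeta\xi_l)\Bigr|^2\le\exp(2r|x|+r^2w)\le e^{3j}.$$
Cauchy's estimate and $\binom Mj\ge(M/j)^j$ bound the second moment of the $j$th term by $(e^3\bar Iw/M)^j$. If $e^3\bar Iw/M\le\frac12$, the terms with $j\ge3$ have total $L^1$ norm $O((w/n)^{3/2})=O(\alpha^{3/2}\omega^3)$. Otherwise the same bound follows from $\mathbb EL_b=1$ and the bounds on the terms $j\le2$.

*First two terms.* Put $X=\sum\chi_l/\sqrt{M\bar I}$, a function of $Y$. By the mean central limit theorem [9], the Wasserstein-1 distance from $X$ to a standard normal is at most $\mathbb E|\chi_1|^3\bar I^{-3/2}M^{-1/2}$. Choose $Z$ with $\mathbb E|X-Z|=O(n^{-1/2})$. Cauchy–Schwarz and bounded third moments give $\mathbb E|X^2-Z^2|=O(n^{-1/4})$.

The terms $j=1,2$ are
$$xX\sqrt{\bar I/M},\qquad \frac{x^2-\sum\xi_l^2}{2}\cdot\frac{\bar I}{M-1}\Bigl(X^2-\frac{\sum\chi_l^2}{M\bar I}\Bigr).$$
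They differ in $L^1$ from the stated terms by $O(\sqrt\alpha\,\varepsilon\,\omega)$ and $o(\alpha)\omega^2$, respectively. ∎

### 3.3 The reduced experiment

We have $\mathbb E_kN=\eta k+n\alpha_1$. Let $\hat k(N)$ be the point of $[\theta_0n,\theta_1n]$ nearest to $(N-n\alpha_1)/\eta$.

**Proposition 3.3 (Normal form).** *There are Markov kernels $\mathsf T$, from histograms to $\mathbb Z\times\mathbb R^2$, and $\mathsf T^*$, in the opposite direction, that do not depend on $k$, preserve counts in $[0,n]$, and satisfy*
$$\mathsf TP_k=\Pi_k+o(\varepsilon),\qquad P_k=\mathsf T^*\Pi_k+o(\varepsilon),\qquad \Pi_k:=R_tQ_k-\tfrac12c\,D^2Q_k .$$
*This remains true if $\boldsymbol\sigma$ is evaluated at any $k_0\in J$ with $|k_0-k|\le\sqrt n$.*

*Proof.* Counts outside $[\theta_0n/2,(1+\theta_1)n/2]$ have exponentially small probability. They contribute negligibly to every term below, and there we take $z$ independent of the histogram.

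For any other count, apply Lemma 3.2 independently in the two blocks, with $M=M_i$ and $m=\mu_i(\hat k(N))$. A block with $a_iI_i=0$ has density one and receives an independent Gaussian coordinate. This gives a joint reference law $\Gamma_N$ of the histogram and $z$. Let $\mathsf T$ draw $z$ given the histogram under $\Gamma_N$, and let $\mathsf T^*$ draw the histogram given $z$.

Let $\nu_i$ be the law of $B_i$. Under composition $k$, the histogram together with the drawn $z$ has density
$$\sum_{k-b_0+b_1=N}\nu_0(b_0)\nu_1(b_1)L_{b_0}L_{b_1}$$
with respect to $\Gamma_N$ in fiber $N$. It suffices to approximate this density in $L^1$ by $\Pi_k$, since both claims then follow by taking marginals.

Put $x_i=b_i-\mu_i(k)$ and $\Omega=1+(|x_0|+|x_1|)/\sqrt\lambda$. All moments of $\Omega$ are bounded, and
$$\mu_i(\hat k)-\mu_i(k)=O(\alpha\sqrt\lambda\,\Omega),\qquad \sqrt{I_i/M_i}=h_i\bigl(1+O(\alpha\Omega)\bigr).$$
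Replacing the parameters of Lemma 3.2 by $\mu_i(k)$ and $h_i$ therefore costs $O(\alpha^{3/2})$. Multiply the two expansions and discard products of degree three or four, at a further cost $O(\alpha^{3/2})$. This replaces $L_{b_0}L_{b_1}$ by
$$1+\sum_ix_ih_iz_i+\tfrac12\sum_i(x_i^2-\mu_i)h_i^2(z_i^2-1)+x_0x_1h_0h_1z_0z_1 .$$

By (3.1), we may replace $x_i\nu_i$ by $\mu_iD\nu_i$ and $(x_i^2-\mu_i)\nu_i$ by $\mu_i^2D^2\nu_i$, at cost $o(\varepsilon)$. After summing over $k-b_0+b_1=N$, the operator $D$ on $\nu_1$ acts as $D$ on $Q_k$. The operator $D$ on $\nu_0$ acts as
$$S^{-1}-1=-D+D^2-S^{-1}D^3 .$$
Terms containing $D^3$ have norm $O((\sigma+\sigma^2)\lambda^{-3/2})=o(\varepsilon)$. Since $2\sigma_0z_0=s-t$, what remains is
$$\Bigl(1+tD+\tfrac12(t^2-t+s-\sigma^2)D^2\Bigr)Q_k . \tag{3.3}$$
By (3.2), this equals $\Pi_k+o(\varepsilon)$.

Finally, replacing $k$ by $k_0$ changes $\boldsymbol\sigma$ by $O(\sigma n^{-1/2})$. As $\|(R_t-R_{t'})Q_k\|\le|t-t'|\,\|DQ_k\|$, it changes $\Pi_k$ by $O(n^{-1/2}(\sqrt\alpha+\varepsilon))=o(\varepsilon)$. ∎

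## 4. The whole window

### 4.1 An optimal kernel

Given $N$, the kernel proceeds as follows.

1. Evaluate $\boldsymbol\sigma$ at $\hat k(N)$, and draw a standard Gaussian $z\in\mathbb R^2$.
2. Put $U={\rm rd}(t)+V-V'$. Given $z$, the three terms are independent, and $V,V'$ are Poisson with mean $c_-/2$.
3. Apply $\mathsf T^*$ to $(N+U,z)$.

*Proof of the upper bound in Theorem 2.1(a).* Where $c<0$ we have $\sigma^2<s\le\sigma|z|$, so $\sigma<|z|$. Hence $c_-$ is $4|z|$-Lipschitz in $\boldsymbol\sigma$, and the conditional law of $U$ is $5|z|$-Lipschitz in total variation. Using $\boldsymbol\sigma(k)$ in step 1 therefore changes the output by
$$O\bigl(\sigma\,\mathbb E_k|\hat k-k|/n\bigr)=O(\alpha^{3/2}). \tag{4.1}$$

After this replacement, $U$ has conditional mean $t$ and conditional variance $\psi(t)+c_-$. The bound $c_-\le\sigma|z|$ gives $\mathbb E|U|^3=O(\sigma+\sigma^3)$. By (3.2) and (3.3), the law of $(N+U,z)$ is
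$$\Pi_k+\tfrac12(c+c_-)D^2Q_k+o(\varepsilon)=\Pi_k+\tfrac12c_+D^2Q_k+o(\varepsilon).$$
The reconstruction error is thus at most
$$\tfrac14\,\mathbb Ec_+\,\|D^2Q_k\|+o(\varepsilon)=\varphi(1)\,\mathbb Ec_+/v+o(\varepsilon).\qquad∎$$

### 4.2 The posterior of the composition

Let ${\rm NB}(j,r)$ denote the law of a sum of $j$ independent geometric variables with parameter $r$. Put $r_0=\alpha_0/(1-\alpha_1)$ and $r_1=\alpha_1/(1-\alpha_0)$.

**Lemma 4.1 (Reciprocity).** *Let $\Theta_N=N+G_0-G_1$, where $G_0\sim{\rm NB}(N+1,r_0)$ and $G_1\sim{\rm NB}(n-N+1,r_1)$ are independent. Then $\eta Q_k(N)=\Pr(\Theta_N=k)$ for $0\le k,N\le n$.*

*Proof.* In Cauchy's formula
$$Q_k(N)=\frac1{2\pi i}\oint\bigl(\alpha_0+(1-\alpha_0)\zeta\bigr)^k(1-\alpha_1+\alpha_1\zeta)^{n-k}\zeta^{-N-1}\,d\zeta,$$
substitute $u=(\alpha_0+(1-\alpha_0)\zeta)/(1-\alpha_1+\alpha_1\zeta)$. This gives
$$\eta Q_k(N)=\frac1{2\pi i}\oint u^k\Bigl(\frac{\eta}{(1-\alpha_1)u-\alpha_0}\Bigr)^{N+1}\Bigl(\frac{\eta}{1-\alpha_0-\alpha_1u}\Bigr)^{n-N+1}du .$$
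The contour surrounds $r_0$ and can be moved to $|u|=1$. There the integrand equals $u^{k-1}\mathbb Eu^{-\Theta_N}$. ∎

Fix $k_0\in J$, and evaluate $\boldsymbol\sigma$ and $v$ at $k_0$. Put
$$\ell=\lfloor\sqrt\lambda\,\alpha^{-1/4}\rfloor,\qquad \ell'=\sqrt\lambda\,\alpha^{-1/8},$$
so that $\sqrt\lambda\ll\ell'\ll\ell\ll\sqrt n$. Choose an interval $J'\subset J$ of $\ell$ compositions containing $k_0$.

For $j=1,2$, let $\mathcal N_j$ be the set of counts for which $(N-n\alpha_1)/\eta$ lies between the endpoints of $J'$, at distance at least $j\ell'$ from both. These sets are intervals with $(1-o(1))\ell$ elements.

For $N\in\mathcal N_1$ we have $\mathbb E\Theta_N=\hat k(N)+O(\alpha)$. The sixteenth-moment bound gives $\Pr(\Theta_N\notin J')=O(\alpha^2)$. Hence, for every $g:\mathbb Z\to[0,1]$,
$$\eta\sum_{k\in J'}g(k)Q_k(N)=\mathbb Eg(\Theta_N)+O(\alpha^2). \tag{4.2}$$

Write $\mathcal N_1=[N_-,N_+]$. Then $\Theta_N-N$ has the law of an independent sum $G+H_N$, where
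$$G={\rm NB}(N_-+1,r_0)-{\rm NB}(n-N_++1,r_1),\qquad H_N={\rm NB}(N-N_-,r_0)-{\rm NB}(N_+-N,r_1).$$
The law $\nu$ of $G$ does not depend on $N$. Its variance is asymptotic to $v$, and its mean is $\mu_0(k)-\mu_1(k)+O(\alpha\ell)$ for every $k\in J'$. Since $\alpha\ell\asymp\sigma\alpha^{1/4}$,
$$\mathbb EH_N^2=O(\alpha\ell+\alpha^2\ell^2)=o(\lambda\varepsilon). \tag{4.3}$$

### 4.3 Interval estimation with abstention

*Proof of the lower bound in Theorem 2.1(a).* We construct a decision problem in which, given the count, two adjacent intervals and abstention are all nearly optimal. The labels then break the tie.

*The payoff.* Put $j_\pm=\lfloor\mathbb EG\pm\sqrt v\rfloor$. Choose $\beta_\pm\in(0,1]$ with $\max\beta_\pm=1$ and $\beta_-\nu(j_-)=\beta_+\nu(j_+)$. Lemma 3.1 gives $\beta_\pm\to1$. Define
$$f(j)=\begin{cases}1-\beta_-,&j\le j_-,\\ 1,&j_-<j\le j_+,\\ 1-\beta_+,&j>j_+,\end{cases}\qquad F(r)=\mathbb Ef(G+r).$$
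Then
$$F(r+1)-F(r)=\beta_-\nu(j_--r)-\beta_+\nu(j_+-r).$$
By log-concavity this is nonnegative for $r\le0$ and nonpositive for $r\ge0$. Thus $F(0)=F(1)=\gamma:=\max F$. Since $|D^2F|\le\|D^2\nu\|=O(1/\lambda)$,
$$\gamma-O(1/\lambda)\,r(r-1)\le F(r)\le\gamma. \tag{4.4}$$

Use the uniform prior on $J'$. An action $d\in\mathbb Z$ pays $f(k-d)$, and abstention pays $\gamma$. For $N\in\mathcal N_1$ we have $\mathbb Ef(\Theta_N-d)=\mathbb EF(N-d+H_N)$. Equations (4.2)–(4.4) give the following two facts about $\eta\sum_{k\in J'}(\text{payoff})\,Q_k(N)$:

- (i) For every action it is at most $\gamma+O(\alpha^2)$.
- (ii) For abstention, and for $d\in\{N-1,N\}$, it equals $\gamma+o(\varepsilon)$.

*The rule.* Given the histogram, apply $\mathsf T$ to obtain $(N,z)$. If $N\notin\mathcal N_2$, take the best action based on $N$ alone. If $N\in\mathcal N_2$, abstain when $c\le0$, and choose $d=N-\lfloor t\rfloor-1$ when $c>0$.

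Only counts in $\mathcal N_2$ affect the comparison with the best count-based rule. On those counts we replace $\mathsf TP_k$ by $\Pi_k$, at cost $o(\varepsilon)$, and treat its two terms separately.

*The term $R_tQ_k$.* Its value at $N$ is a convex combination of $Q_k(d)$ and $Q_k(d+1)$, where $d=N-\lfloor t\rfloor-1$. If $|t|\le\sqrt\lambda$, both counts lie in $\mathcal N_1$, so (ii) applies whether or not the rule abstains. The event $|t|>\sqrt\lambda$ has probability $o(\alpha)$, because $\sigma^2/\lambda\asymp\alpha$. This term therefore contributes at least
$$\frac{|\mathcal N_2|}{\eta\ell}\bigl(\gamma-o(\varepsilon)\bigr).$$
By (i), that is at least the count-based payoff on $\mathcal N_2$, minus $o(\varepsilon)$.

*The term $-\frac12cD^2Q_k$.* Each $k$ contributes $O(\varepsilon)$, so we may ignore the $o(\ell)$ compositions within $3\ell'$ of an endpoint of $J'$. For any other $k$, write $N=\mathbb E_kN+y\sqrt v$. The set $\mathcal N_2$ then covers every bounded range of $y$ for large $n$.

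For fixed $z$ we have $k-d=\mathbb EG-y\sqrt v+o(\sqrt v)$. Thus $f(k-d)\to\mathbf 1\{|y|<1\}$ whenever $|y|\ne1$. Lemma 3.1 gives
$$v\sum_{N\in\mathcal N_2}f(k-d)D^2Q_k(N)\to\int_{-1}^1\varphi''=-2\varphi(1),\qquad v\sum_{N\in\mathcal N_2}\gamma\,D^2Q_k(N)\to0 .$$
By (2.2) and dominated convergence, this term contributes $\varphi(1)\mathbb Ec_+/v+o(\varepsilon)$.

An advantage in Bayes payoff is a lower bound for $\Delta_n$. Choosing $k_0$ to maximise $\mathbb Ec_+/v$ completes the proof. ∎

## 5. Pairs and fiber-preserving kernels

### 5.1 Two compositions

For $k<k'$ and $w\in[0,1]$, put $w'=1-w$ and $A=w'Q_{k'}-wQ_k$. Torgersen's criterion for two hypotheses [4] states that the loss of $\{k,k'\}$ is
$$\max_w\Bigl\{\|(w'P_{k'}-wP_k)_+\|-\|A_+\|\Bigr\}. \tag{5.1}$$

The laws $Q_k$ have monotone likelihood ratios. Indeed, $Q_k$ and $Q_{k+1}$ are convolutions of one log-concave law with Bernoulli laws of parameters $\alpha_1<1-\alpha_0$. Hence there is $N_*$ such that $A\ge0$ on $\mathcal H_0=\{N>N_*\}$ and $A\le0$ elsewhere.

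*Proof of Theorem 2.1(b).* Write $c_k$ for $c$ evaluated at $k$, and put
$$\rho=\tfrac12\bigl(w\,c_kD^2Q_k-w'c_{k'}D^2Q_{k'}\bigr).$$
Telescoping gives
$$\int_{\mathcal H_0}\rho=\tfrac12\bigl(w\,\mathbb Ec_k\,DQ_k(N_*)-w'\,\mathbb Ec_{k'}\,DQ_{k'}(N_*)\bigr). \tag{5.2}$$
By Lemma 3.1, $vDQ_k(\mathbb E_kN+y\sqrt v)=y\varphi(y)+o(1)$ uniformly. Since $|y\varphi(y)|\le\varphi(1)$, the quantity (5.2) is at most the claimed value plus $o(\varepsilon)$.

*Upper bound.* Let $K^0$ consist of steps 1 and 2 of Section 4.1, with the Poisson terms omitted. By (4.1), $K^0Q_k=R_tQ_k+o(\varepsilon)$. Proposition 3.3 and contraction under kernels give
$$\|(w'P_{k'}-wP_k)_+\|\le\|(K^0A+\rho)_+\|+o(\varepsilon)\le\|A_+\|+\int_{\mathcal H}\rho+o(\varepsilon),$$
where $\mathcal H=\{K^0A+\rho>0\}$. It remains to replace $\mathcal H$ by $\mathcal H_0$.

Pass to a subsequence on which $w\to w_*$ and $(k'-k)/\sqrt{v(k)}\to y_*\in[0,\infty]$. If $y_*=0$ and $w_*=\frac12$, Lemma 3.1 gives $\|\rho\|=o(\varepsilon)$, and we are done.

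Otherwise put $\Lambda=wQ_k+w'Q_{k'}$, regarded as a law on $\mathbb Z\times\mathbb R^2$. We claim that
$$\lim_{\delta\downarrow0}\ \limsup_n\ \Lambda\{|A|\le\delta\Lambda\}=0 .$$
For finite $y_*$, the rescaled limit of $A$ is $(1-w_*)\varphi(y-y_*)-w_*\varphi(y)$, which has at most one zero. For infinite $y_*$, the two laws separate. This proves the claim.

Also $\|K^0A+\rho-A\|=O(\sqrt\alpha)\to0$, and
$$\Lambda(\mathcal H\triangle\mathcal H_0)\le\Lambda\{|A|\le\delta\Lambda\}+\delta^{-1}\|K^0A+\rho-A\|.$$
Thus $\Lambda(\mathcal H\triangle\mathcal H_0)\to0$. By (2.2) and the $L^1$ convergence in Lemma 3.1, $|\rho|/\varepsilon$ has vanishing mass on sets of vanishing $\Lambda$-measure. The replacement therefore costs $o(\varepsilon)$.

*Lower bound.* Choose $k<k'$ in $J$ with $k'-k\sim2\sqrt v$, one of them maximising $\mathbb Ec/v$. Use a common value of $\boldsymbol\sigma$ in Proposition 3.3. Let $N_*$ be an integer nearest the midpoint of the two mean counts, and choose $w$ so that $A(N_*)=0$.

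Use the test $\mathcal H=\{N-t>N_*\}$. For every $t$,
$$\sum_{N>N_*+t}R_tA(N)=(1-\{t\})\sum_{N>N_*}A(N)+\{t\}\sum_{N\ge N_*}A(N)=\|A_+\|.$$
So (5.1) is at least $\int_{\mathcal H}\rho-o(\varepsilon)$. Since $\sigma=o(\sqrt\lambda)$, we may again replace $\mathcal H$ by $\mathcal H_0$. In (5.2), the standardised position of $N_*$ tends to $1$ under $k$ and to $-1$ under $k'$. The value is therefore $\varphi(1)\mathbb Ec/(2v)+o(\varepsilon)$. ∎

### 5.2 Kernels that keep the count

*Proof of Theorem 2.1(c).* Put $y_{k,N}=(N-\mathbb E_kN)/\sqrt v$. By (3.3) and Lemma 3.1,
$$\Pi_k=Q_k\bigl(1+t\,y_{k,N}/\sqrt v\bigr)+o(\sqrt\alpha).$$
Drawing an independent $z$ and applying $\mathsf T^*$ gives error at most
$$\frac{\mathbb E|t|}{2\sqrt v}\cdot2\varphi(0)+o(\sqrt\alpha)=\frac{\sigma}{\pi\sqrt v}+o(\sqrt\alpha).$$

Conversely, any fiber-preserving kernel followed by $\mathsf T$ has output $Q_k(N)\tau_N(dz)$, with $\tau_N$ independent of $k$. Average its error over the interval $J'$ of Section 4.2. Discard the singular part of $\tau_N$, and minimise over its density separately at each $z$. The average is at least
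$$\frac{\mathbb E|t|}{2\sqrt v}\cdot\frac1\ell\sum_{N\in\mathcal N_1}\ \min_{a\in\mathbb R}\sum_{k\in J'}Q_k(N)\,|y_{k,N}-a|-o(\sqrt\alpha).$$
By Lemmas 4.1 and 3.1, $y_{k,N}$ is asymptotically standard normal under the weights $Q_k(N)$. Each minimum thus tends to $2\varphi(0)$. Choose $k_0$ to maximise $\sigma/\sqrt v$. ∎

## 6. The family–pair ratio

Put $\mathcal R(\boldsymbol\sigma)=2\,\mathbb Ec_+/\mathbb Ec$.

**Theorem 6.1 (Sharp comparison).** *For every nonzero $\boldsymbol\sigma\in[0,\infty)^2$,*
$$2<\mathcal R(\boldsymbol\sigma)<1+\sqrt2 .$$
*As $\sigma\to0$, $\mathcal R=1+(\sigma_0+\sigma_1)/\sigma+o(1)$. As $\sigma\to\infty$, $\mathcal R\to2$. Consequently every limit point of $\Delta_n/\Delta_n^{\rm pair}$ lies in $[2,1+\sqrt2]$, and both endpoints occur.*

*Proof.* The two limits follow from the proof of Corollary 2.2. The symmetry $z\mapsto-z$ gives
$$\mathcal R=2+\Xi/\mathbb Ec,\qquad \Xi:=\mathbb E\bigl(|s|-\sigma^2-\psi(t)\bigr)_+>0 .$$
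We must show that $\Xi<(\sqrt2-1)\mathbb Ec$.

*The case $\sigma\ge\frac12$.* Use the Fourier series
$$\psi(t)=\frac16-\sum_{j\ge1}\frac{\cos2\pi jt}{\pi^2j^2}.$$
It gives $\bar\psi:=\mathbb E\psi(t)\ge\frac16(1-e^{-\pi^2/2})>0.165$.

If $\varrho$ is the correlation of $s$ and $t$, then $\mathbb E[s^2\mid t]=\sigma^2+\varrho^2(t^2-\sigma^2)$. Since $\mathbb E[(t^2-\sigma^2)\cos2\pi jt]\le0$, it follows that $\mathbb E[s^2\psi(t)]\ge\sigma^2\bar\psi$.

Now use $(|s|-a)_+\le s^2/(4a)$, and bound $1/(\sigma^2+\psi)$ by its chord on $0\le\psi\le\frac14$. This gives
$$\Xi\le\frac14\Bigl(1-\frac{0.165}{\sigma^2+1/4}\Bigr)<0.414\,(\sigma^2+0.165)<(\sqrt2-1)\mathbb Ec .$$
The middle inequality holds at $\sigma^2=\frac14$, where it reads $0.1675<0.17181$. Beyond that point, the derivative of its left side in $\sigma^2$ is at most $0.165$.

*The case $\sigma\le\frac12$.* Fix the direction of $\boldsymbol\sigma$, and put $X=|s|/\sigma$ and $Y=|t|/\sigma$. Their joint law does not depend on $\sigma$. Since $\psi(t)\ge|t|-t^2$,
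$$\Xi/\sigma\le\tilde\Xi(\sigma):=\mathbb E\bigl(X-Y-\sigma(1-Y^2)\bigr)_+ .$$
The function $\tilde\Xi$ is convex, and (2.3) gives
$$\tilde\Xi(0)\le2\varphi(0)(\sqrt2-1)=0.3304\ldots$$

Put $g(x)=(x-\frac12)_+-(x-1)_+$. At $\sigma=\frac12$ the integrand satisfies
$$\bigl(X-1+\tfrac12(Y-1)^2\bigr)_+\le(X-1)_++\tfrac12(Y-1)_+^2+(1-Y)_+^2\,g(X),$$
where for $Y\le1$ we use convexity in $(1-Y)^2$.

Šidák's inequality [10] for absolute values of a centred Gaussian pair states that $\Pr(X\le a,Y\le b)\ge\Pr(X\le a)\Pr(Y\le b)$. Hence the increasing function $g(X)$ and the decreasing function $(1-Y)_+^2$ have nonpositive covariance. Evaluating four one-dimensional normal integrals gives
$$\tilde\Xi(\tfrac12)\le0.167+0.076+0.254\cdot0.229<0.31 .$$
By convexity, $\tilde\Xi(\sigma)<2\varphi(0)(\sqrt2-1)$ on $(0,\frac12]$. Now apply $\mathbb Ec\ge2\varphi(0)\sigma$.

The statement about limit points follows from Theorem 2.1. The value $2$ occurs when $\lambda\gg\sqrt n$. The value $1+\sqrt2$ occurs when $\lambda\ll\sqrt n$ and $\kappa_0=\kappa_1$ in the setting of Corollary 2.2. ∎

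**Example 6.2 (Shvets's channel).** Here $\sigma_1=0$, so the ratio tends to $2$ both for $\lambda\ll\sqrt n$ and for $\lambda\gg\sqrt n$. It stays bounded away from $2$ when $\lambda\asymp\sqrt n$.

For $\sigma\le1$ we have $c<0$ exactly when $z_0>1$. The identity $\psi(t)=|t|-t^2+2\sum_{j\ge1}(|t|-j)_+$ then gives
$$\mathbb Ec=2\varphi(0)\sigma+4\Sigma,\qquad \mathbb Ec_+=2\varphi(0)\sigma+\varphi(1)\sigma^2+2\Sigma,$$
where $\Sigma=\sum_{j\ge1}\mathbb E(\sigma z_0-j)_+$. At $\sigma=\frac12$ these are $0.4159\ldots$ and $0.4679\ldots$, so $\mathcal R\approx2.250$.

**Corollary 6.3 (Fixed noise).** *Let $a_0=a_1=1$ and $I_0=I_1>0$, and let $J$ consist of $\lceil\sqrt n\rceil$ consecutive compositions around $n/2$. For every $r<1+\sqrt2$ and every sufficiently large fixed $\lambda$,*
$$\liminf_n\Delta_n/\Delta_n^{\rm pair}\ge r .$$

*Proof.* Otherwise there are $\lambda_j\to\infty$ and increasing $n_j\ge\lambda_j^4$ along which the ratio is below $r$. Along this sequence $\sigma\to0$ and $\sigma_0/\sigma_1\to1$. Theorems 2.1 and 6.1 make the ratio tend to $1+\sqrt2$, a contradiction. ∎

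## 7. Prior work and what is new

- **The closest result.** The reconstruction problem, its pairwise and fiber-preserving versions, and the one-sided channel come from Shvets [1]. That paper treats fixed $\lambda$ and fixed windows. It shows that the family–pair ratio can approach two and asks whether two is an upper bound [1, §7]. It also interprets its dual multipliers as transport between fibers, without constructing a kernel for that channel. Our kernel follows this suggestion, with jumps of any size and an added variance correction. The related papers [2, 3] concern privacy asymptotics and count estimation.

- **Translation experiments and additional observations.** Uniform priors and convolution kernels are the classical tools for comparing translation experiments [5]. The last line of Corollary 2.2 agrees with the classical Gaussian cost, $\varphi(1)$ times the relative gain in information. Le Cam [6], Helgeland [7] and Mammen [8] study the value of additional observations. Mammen finds that the binomial and Gaussian families are opposite extremes, so an effect of discreteness on deficiency constants is not new. The gap between unrestricted and statistic-preserving reconstruction also goes back to [6, 7].

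- **Expansions.** The symmetric-polynomial expansion in Lemma 3.2 is of Krawtchouk type. Cauchy estimates for such coefficients are used by Roos [11], and related bounds by Han and Niles-Weed [12]. For $\alpha_1=0$, Lemma 4.1 is the usual duality between binomial and negative binomial laws. We claim no novelty for these tools.

- **Precision and abstention.** That an ancillary statistic can indicate the precision of an estimate is classical [13], as is the reject option [14]. Here abstention is what raises the lower bound from $\mathbb Ec$ to $\mathbb Ec_+$.

| Status | Content |
|---|---|
| Classical | Testing criterion for pairs; local limit theorems; mean central limit theorem; Šidák's inequality. |
| Proved here | The three exact losses for $1\ll\lambda\ll n$; the crossover at $\sqrt n$; an optimal kernel and an extremal decision problem; the sharp range $[2,1+\sqrt2]$; failure of the factor two at fixed $\lambda$ for two-sided noise. |
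| Not treated | Exact coefficients for bounded $\lambda$ or $\lambda\asymp n$; compositions near $0$ or $n$; Hypothesis P and the factor-two question of [1] for its own channel at fixed $\lambda$. |
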